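\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Js}{J^\star}
\newcommand{\JF}{J^F}
\newcommand{\epsF}{\epsilon_F}
\newcommand{\hb}{h_{\rm b}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Why Is the Information Bottleneck Stable?\\ Trading Approximate Sufficiency for Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information bottleneck (IB) encoder that sees only a representation $F(X)$ of its input may do worse than one that sees $X$. Tavakoli and Bose bounded this loss, uniformly in the budget, by an explicit function $\Phi$ of the sufficiency deficit $\epsF=I(X;Y\mid F(X))$. We give a simpler proof, with the same hypotheses and the same $\Phi$. Changing the label $Y$ with probability at most $\sqrt{\epsF/2}$ makes $F$ \emph{exactly} sufficient, and $\Phi(\epsF)$ is Fano's bound on the cost of that change. The new label does not depend on the encoder, so the proof needs neither a comparison of output posteriors nor a continuity theorem for entropy. An example shows that no bound $c\,\Phi$ with $c<1$ holds for all label alphabets.
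\end{abstract}

\section{Introduction}
The IB \cite{tishby99} compresses an input $X$ into a variable $T$, balancing the rate $I(X;T)$ against the information that $T$ keeps about a label $Y$. Tavakoli and Bose \cite{tb26} study encoders that first compute a fixed representation $U=F(X)$ and then compress $U$ to the required budget. Their main result, the uniform stability theorem \cite[Theorem~3]{tb26}, says that this restriction costs at most $\Phi(\epsF)$ at every budget. Their gap certificates for adaptation and pooled data rest on it. We look for the most direct reason why it holds.

\paragraph{The Fano clue.}
For $K$ labels and $\tau=\sqrt{\epsF/2}\le1-1/K$, the bound reads
\[
\Phi(\epsF)=\hb(\tau)+\tau\log(K-1),
\]
where $\hb$ is binary entropy. This is the right side of Fano's inequality at error probability $\tau$. It suggests finding two labels that disagree with probability at most $\tau$.

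\paragraph{Relabeling.}
Given $X$, draw a second label $Y'$ from $P_{Y|U}$, making it agree with $Y$ as often as possible. Then $U$ is sufficient for $Y'$, so an encoder aiming at $Y'$ has no use for the rest of $X$. Also, $(U,Y')$ has the law of $(U,Y)$, so an encoder that sees only $U$ performs equally well on the two labels. The only loss comes from switching labels, and it is at most $H(Y'|Y)$.

\paragraph{Questions and contributions.}
\textbf{(Q1) Proof:} how little is needed to obtain uniform stability? \textbf{(Q2) Slack:} does so short an argument waste a constant factor?
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{A proof by relabeling (Q1).} One coupling and the inequalities of Pinsker and Fano give both the Lagrangian and the fixed-rate form of the theorem (Theorem~\ref{thm:stab}). No result of \cite{tb26} is assumed. Table~\ref{tab:pos} and Remark~\ref{rem:compare} compare the arguments.
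\item \textbf{A matching example (Q2).} The ratio of the gap to $\Phi(\epsF)$ comes arbitrarily close to $1$ on large alphabets (Proposition~\ref{prop:sharp}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Positioning. Arguments that compare the IB problems on $X$ and on $F(X)$.}
\label{tab:pos}
\begin{tabular}{@{}L{3.2cm}L{4.3cm}L{7.5cm}@{}}\toprule
Argument & Bound on the loss & Ingredients\\\midrule
Hirche--Winter \cite{hw20} & In total variation, with a larger modulus & Recovery channel; continuity theorem for conditional entropy\\\midrule
Tavakoli--Bose \cite{tb26} & $\Phi(\epsF)$ & Bound on $I(T;Y|U)$; contraction of divergence; Pinsker; sharp continuity theorem for entropy; concavity of its modulus\\\midrule
\textbf{This note} & $\Phi(\epsF)$ & One coupling of labels; Pinsker; Fano\\
\bottomrule\end{tabular}
\end{table}

\section{Problem formulation and related work}\label{sec:prelim}
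We work in nats, with $0\cdot\infty=0$. The input space is standard Borel. Unless stated otherwise, the label alphabet has finite size $K\ge2$; the case $K=1$ is trivial. A \emph{channel} $P_{T|X}$ generates $T$ so that $Y-X-T$ is Markov. Its \emph{rate} is $I(X;T)$, its \emph{equivocation} is $H(Y|T)$, and its \emph{relevance} is $I(T;Y)=H(Y)-H(Y|T)$. For $\lambda,\mathsf r\ge0$, put
\[
\Js(\lambda)=\inf_{P_{T|X}}\big[H(Y|T)+\lambda I(X;T)\big],\qquad
R^\star(\mathsf r)=\sup_{P_{T|X}:\,I(X;T)\le\mathsf r}I(T;Y).
\]

\paragraph{Two textbook inequalities.}
Besides the chain rule and data processing, we use two facts from \cite{cover06}. For probability vectors $p,q$, let $\TV(p,q)=\sum_y[p(y)-q(y)]_+$. \emph{Pinsker's inequality} is
\begin{equation}
2\,\TV(p,q)^2\le\KL(p\|q).
\label{eq:pinsker}
\end{equation}
Let $\varphi(\tau)=\hb(\tau)+\tau\log(K-1)$ on $[0,1-1/K]$, where this expression increases from $0$ to $\log K$, and let $\varphi(\tau)=\log K$ for larger $\tau$. \emph{Fano's inequality}, together with $H(Y'|Y)\le\log K$, says that two labels on the same $K$ symbols satisfy
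\begin{equation}
H(Y'|Y)\le\varphi(\tau)\qquad\text{whenever }\Pr(Y'\ne Y)\le\tau.
\label{eq:fano}
\end{equation}
Indeed, given $Y$, one specifies $Y'$ by saying whether it differs from $Y$ and, if it does, which of the other $K-1$ symbols it is. The function in the stability theorem is $\Phi(\epsilon)=\varphi(\sqrt{\epsilon/2})$.

\paragraph{Related work.}
\emph{Exact sufficiency:} Harremo\"es and Tishby \cite{ht07} observed that a sufficient statistic preserves the IB problem. General versions appear in \cite{xz25,armstrong26,tb26}. Theorem~\ref{thm:exact} is this known fact, and the compressor we use is the averaged channel of \cite{armstrong26,tb26}.
\emph{Approximate sufficiency:} before \cite{tb26}, Hirche and Winter \cite{hw20} bounded the loss from merging inputs whose posteriors are uniformly close. They run one channel on two nearby sources, as we do, and then invoke the Alicki--Fannes--Winter continuity bound, whose modulus exceeds $\varphi$. For finite alphabets one could reach $\Phi$ along their route using Pinsker's inequality and the sharp bound of Alhejji and Smith \cite{as20}, but the work would then lie in that theorem.
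\emph{Couplings:} combining a maximal coupling with Fano's inequality is the classical proof of entropy continuity, attributed to Csisz\'ar and given by Zhang \cite{zhang07}; see \cite{sason13}. Reading Pinsker's inequality as a statement about couplings is familiar from Marton \cite{marton86}. Our contribution is to apply these devices to the label before any channel is chosen, which reduces stability to the exact case.

\section{Stability theory: a nearby label}\label{sec:theory}
\begin{definition}[Compressors and the gap]\label{def:gap}
Let $U=F(X)$ with $F$ measurable. A \emph{compressor} is a channel of the form $C(\cdot|F(x))$. Restricting $\Js$ and $R^\star$ to compressors defines $\JF$ and $R^F$. The \emph{separation gap} is $\Delta_F=\JF-\Js$.
\end{definition}
By definition $\Delta_F\ge0$ and $R^F\le R^\star$. A compressor has $I(X;T)=I(U;T)$, by data processing in both directions. Its rate and equivocation can therefore be read from the law $P_{UY}C$ of $(U,Y,T)$.

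\begin{definition}[Deficit]
The \emph{sufficiency deficit} of $F$ is
\[
\epsF=I(X;Y|U)=\E\,\KL(P_{Y|X}\|P_{Y|U}).
\]
We call $F$ \emph{sufficient for $Y$} when $\epsF=0$, that is, when $P_{Y|X}=P_{Y|U}$ almost surely.
\end{definition}

\begin{lemma}[Relabeling]\label{lem:relabel}
There is a label $Y'$, jointly distributed with $(X,Y)$, such that
\[
P_{Y'|X}=P_{Y|U}\qquad\text{and}\qquad\Pr(Y'\ne Y)\le\sqrt{\epsF/2}.
\]
In particular, $P_{UY'}=P_{UY}$ and $F$ is sufficient for $Y'$.
\end{lemma}
\begin{proof}
Given $X=x$, write $p=P_{Y|X=x}$, $q=P_{Y|U=F(x)}$ and $d(x)=\TV(p,q)$. Draw $(Y,Y')$ from the maximal coupling, which gives $(y,y')$ the mass
\[
\min\{p(y),q(y)\}\,\mathbf 1\{y=y'\}+\frac{[p(y)-q(y)]_+\,[q(y')-p(y')]_+}{d(x)}\qquad(0/0:=0).
\]
This is measurable in $x$, has marginals $p$ and $q$, and puts mass $d(x)$ off the diagonal. By \eqref{eq:pinsker},
$\Pr(Y'\ne Y)^2=(\E\,d(X))^2\le\E[d(X)^2]\le\epsF/2$.
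\end{proof}

\subsection{From exactness to stability}
Every channel $P_{T|X}$ induces a compressor, namely the conditional law $P_{T|U}=\int P_{T|X=x}\,P_{X|U}(dx)$. This kernel exists because the input space is standard Borel.

\begin{theorem}[Exact case]\label{thm:exact}
If $F$ is sufficient for $Y$, whose alphabet may here be arbitrary, then every channel satisfies
\begin{equation}
P_{UYT}=P_{UY}P_{T|U}.
\label{eq:exact}
\end{equation}
Hence the compressor $P_{T|U}$ has the same relevance as the channel and no larger rate.
\end{theorem}
\begin{proof}
We have $P_{Y|X,T}=P_{Y|X}=P_{Y|U}$. Averaging given $(U,T)$ yields $P_{Y|U,T}=P_{Y|U}$, which is \eqref{eq:exact}. The rate of the compressor is $I(U;T)\le I(X;T)$.
\end{proof}

\begin{theorem}[Uniform stability; Theorem~3 of \cite{tb26}]\label{thm:stab}
For all $\lambda\ge0$ and $\mathsf r\ge0$,
\[
0\le\Delta_F(\lambda)\le\Phi(\epsF),\qquad
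R^\star(\mathsf r)-\Phi(\epsF)\le R^F(\mathsf r)\le R^\star(\mathsf r).
\]
\end{theorem}
\begin{proof}
Take $Y'$ from Lemma~\ref{lem:relabel}. Given any channel, use it to draw $T$ from $X$, conditionally independently of $(Y,Y')$. Since $F$ is sufficient for $Y'$ and $P_{UY'}=P_{UY}$, equation \eqref{eq:exact} applied to $Y'$ shows that $(U,Y',T)$ has law $P_{UY}P_{T|U}$. So the compressor $P_{T|U}$, evaluated on the true label, has rate $I(U;T)\le I(X;T)$ and equivocation
\[
H(Y'|T)\ \le\ H(Y,Y'|T)\ \le\ H(Y|T)+H(Y'|Y)\ \le\ H(Y|T)+\Phi(\epsF),
\]
where the last step is \eqref{eq:fano}. Optimizing over all channels gives $\JF(\lambda)\le\Js(\lambda)+\Phi(\epsF)$. Optimizing over those of rate at most $\mathsf r$ gives $R^F(\mathsf r)\ge R^\star(\mathsf r)-\Phi(\epsF)$. The other two inequalities hold by definition.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

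\begin{remark}[Which steps disappear]\label{rem:compare}
The argument of \cite[Lemma~3]{tb26} works at the output of the channel. It
(a) bounds $I(T;Y|U)$ by $\epsF$;
(b) writes this quantity as a divergence from an auxiliary law and contracts it to an average divergence between two posteriors given $T$;
(c) applies the inequalities of Pinsker and Jensen;
(d) applies the sharp entropy continuity theorem at each value of $T$; and
(e) averages the result using concavity of $\varphi$.
We keep (c), together with the coupling and Fano inequality from which the theorem cited in (d) is itself proved. Steps (a) and (b) disappear because we couple at the input, where the divergence is $\epsF$ by definition and no channel can affect the event $\{Y'\ne Y\}$. Step (e) disappears because Fano's inequality is applied once, to the overall probability of that event.
\end{remark}

\subsection{Necessity}
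For completeness we also prove the companion lower bound of \cite[Proposition~4]{tb26}.

\begin{proposition}[Small-$\lambda$ limit]\label{prop:lower}
We have $\lim_{\lambda\downarrow0}\Delta_F(\lambda)=\epsF$. Consequently $\epsF\le\sup_{\lambda>0}\Delta_F(\lambda)\le\Phi(\epsF)$, and the gap vanishes at every budget exactly when $F$ is sufficient.
\end{proposition}
\begin{proof}
Let $T_n$ be the vector $P_{Y|X}$ with each coordinate rounded down to a multiple of $1/n$. It takes at most $(n+1)^K$ values, so
\[
H(Y|X)\le\Js(\lambda)\le H(Y|T_n)+\lambda K\log(n+1).
\]
The posterior $P_{Y|T_n}=\E[P_{Y|X}\mid T_n]$ is within $1/n$ of $P_{Y|X}$ in each coordinate. Thus $H(Y|T_n)\to H(Y|X)$ by bounded convergence. Letting $\lambda\downarrow0$ and then $n\to\infty$ gives $\Js(\lambda)\to H(Y|X)$. The same argument for $(U,Y)$ gives $\JF(\lambda)\to H(Y|U)$, and $H(Y|U)-H(Y|X)=\epsF$.
\end{proof}

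\section{How much slack remains: a noisy hint}\label{sec:sharp}
Fano's inequality charges about $\log K$ for each changed label. The full charge can be incurred when $F$ discards a weak hint about which part of the input is worth encoding.

\begin{example}[Noisy hint]\label{ex:hint}
Fix $M\ge2$ and $0<\delta<\frac12$. Let $W_0,W_1$ be independent and uniform on $\{1,\dots,M\}$. Independently of them, let $S,B$ be uniform bits with $\Pr(S=B)=\frac12+\delta$. Set
\[
X=(S,W_0,W_1),\qquad U=(W_0,W_1),\qquad Y=(B,W_B),\qquad K=2M.
\]
\end{example}

\begin{proposition}[No smaller multiple of $\Phi$]\label{prop:sharp}
In Example~\ref{ex:hint},
\[
\epsF=\log2-\hb(\tfrac12-\delta),\qquad
\Delta_F(\tfrac12)\ge\delta\log M-\tfrac12\log2.
\]
For every $c<1$ there are $\delta$ and $M$ with $\Delta_F(\frac12)>c\,\Phi(\epsF)$.
\end{proposition}
\begin{proof}
\emph{Step 1 (deficit).} Given $U$, the variables $Y$ and $B$ determine each other. Hence $H(Y|U)=\log2$ and $H(Y|X)=H(B|S)=\hb(\frac12-\delta)$.

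\emph{Step 2 (without the hint).} For a compressor, $B$ is independent of $(U,T)$. Since $W_0$ and $W_1$ are independent,
\[
I(T;Y)=\tfrac12I(T;W_0)+\tfrac12I(T;W_1)\le\tfrac12I(T;U).
\]
Therefore $\JF(\frac12)\ge H(Y)=\log(2M)$.

\emph{Step 3 (with the hint).} The channel $T=(S,W_S)$ has rate $\log(2M)$ and equivocation $\hb(\frac12-\delta)+(\frac12-\delta)\log M$. So
\[
\Js(\tfrac12)\le\log2+(\tfrac12-\delta)\log M+\tfrac12\log(2M),
\]
and subtracting from Step~2 gives the bound on the gap.

\emph{Step 4 (limits).} For fixed $\delta$ and $M\to\infty$, we have $\Phi(\epsF)=\sqrt{\epsF/2}\,\log M+O(1)$. Thus
\[
\liminf_{M\to\infty}\frac{\Delta_F(\frac12)}{\Phi(\epsF)}\ge\frac{\delta}{\sqrt{\epsF/2}}.
\]
The right side tends to $1$ as $\delta\downarrow0$, because $\epsF=2\delta^2+O(\delta^4)$.
\end{proof}

The example also shows that any bound in terms of $\epsF$ must depend on the alphabet size. We make no claim that $\Phi$ has the optimal order as $\epsF\to0$ with $K$ fixed.

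\section{Conclusion}
A representation with a small deficit is exactly sufficient for a nearby label. Pinsker's inequality bounds how often the two labels differ, and Fano's inequality bounds what that difference costs. Composing the two bounds gives $\Phi$. The result is uniform in the budget because the nearby label is chosen once, without reference to the channel.

\end{document}
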